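\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{The Price of Correlated Columns in the Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kasiviswanathan and Rudelson proved that $XR$ is a restricted isometry of order $k$ when $X$ is a fixed matrix of stable rank $\Omega(k\log(d/k))$ and $R$ has $d$ columns of independent subgaussian entries. The columns of $XR$ are independent. We determine how far the stable rank condition extends to dependent columns. If the columns are jointly Gaussian, orthonormal in expectation, and otherwise arbitrarily correlated, then the stable rank that each column needs in the worst case is $\Theta(k(\log d+\log^2k)/\eps^2)$, for $d\ge k^2$ and distortion $\eps\ge1/k$. In our lower bound example with $o(k\log^2k/\log\log k)$ rows, even noiseless basis pursuit fails, and no linear transformation restores the restricted isometry property. If the expected Gram matrix is close to the identity only on sparse vectors and has spectral norm at most $\kappa$, then for fixed $\eps$ and $k^2\le d\le e^k$ the threshold is $\Theta(k(\log d+\log k\log(\kappa k)))$. The upper bounds hold for every matrix that depends linearly on independent subgaussian variables.
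\end{abstract}

\section{Introduction}
Let $\Sigma_k$ be the set of unit vectors in $\R^d$ with at most $k$ nonzero entries. An $n\times d$ matrix $M$ has the $(k,\eps)$-Restricted Isometry Property (RIP) of Cand\`es and Tao~\cite{CT} if
\[ 1-\eps\le\|Mu\|\le1+\eps\qquad\text{for all }u\in\Sigma_k. \]
This property guarantees that sparse signals can be recovered stably from their images, for instance by basis pursuit ($\ell_1$-minimization). A normalized matrix of independent subgaussian entries has it once $n=\Omega((k/\eps^2)\log(d/k))$~\cite{BDDW}.

Kasiviswanathan and Rudelson~\cite[Theorem 3.1]{KR} showed that correlations \emph{within} a column are harmless. If $X$ is fixed, $\|X\|_F=1$, and $R$ has independent standardized subgaussian entries, then the same statement holds for $XR$, with the stable rank $\sr(X)=\|X\|_F^2/\|X\|^2$ in place of $n$. Jeong, Li, Plan and Y{\i}lmaz~\cite{JLPY} obtained a version for general sets, with the optimal dependence on the subgaussian norm.

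Correlations \emph{between} columns enter~\cite{KR} through source separation. There one random dictionary $\Phi$ is shared by several blocks, giving the matrix $[X_1\Phi^\top|\cdots|X_a\Phi^\top]$. Appendix~A of~\cite{KR} passes from RIP of the blocks to RIP of the whole matrix. This step needs a further hypothesis, as the case $X_1=X_2$ shows. The natural one is that distinct columns be orthogonal in expectation. Does stable rank of order $k\log(d/k)$ suffice then?

Earlier work on such dependent columns treats particular families. Krahmer, Mendelson and Rauhut~\cite{KMR} proved a general inequality for chaos processes and deduced that $O(k\log^2k\log^2d)$ rows suffice for partial circulant and Gabor matrices. Eftekhari et al.~\cite{EYRW} treated repeated block diagonal matrices with the same four logarithms. For circulant matrices with a bounded generator and a random set of rows, $O(k\log^2k\log d)$ rows suffice~\cite{HPX}. Sharp logarithmic factors are known in the different setting of independently sampled rows. For the Walsh matrix, the lower bound $k\log k\log(d/k)$ of B{\l}asiok et al.~\cite{BLLMR} was recently matched by Burstein, Iosevich and Krause~\cite{BIK}, who improved on~\cite{RV,HR}.

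\smallskip
\noindent\textbf{Our Contributions.} We study all matrices of the form
\[ M=[X_1\xi\,|\,\cdots\,|\,X_d\xi], \]
where the $X_j$ are fixed matrices of unit Frobenius norm and $\xi$ is one random vector with independent subgaussian entries. This class contains $XR$, the source separation matrix, and every centered Gaussian matrix with normalized columns. Let $s=\min_j\sr(X_j)$ and $\Gamma=\E[M^\top M]$, and call $M$ \emph{isotropic} if $\Gamma=I$. For $d\ge k^2$ we prove the following.
\begin{itemize}
\item \emph{Isotropic matrices:} The answer to the question above is no. There is an isotropic Gaussian matrix that violates both sides of the RIP inequality unless $s=\Omega(k\log^2k/\eps^2)$, although each of its columns is a normalized standard Gaussian vector (see Theorem~\ref{thm:iso}).
\item \emph{Failure of recovery:} When $s=o(k\log^2k/\log\log k)$, the kernel of this matrix is already an obstruction. Noiseless basis pursuit fails, and $XM$ lacks RIP for every $X$, even one chosen after seeing $M$ (see Theorem~\ref{thm:iso}).
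\item \emph{Nearly isotropic matrices:} If $\Gamma$ is close to the identity only on sparse vectors and $\|\Gamma\|\le\kappa\le d$, then $s=\Omega(k\log k\log\kappa)$ can be necessary (see Theorem~\ref{thm:kappa}).
\item \emph{A matching upper bound:} In both settings, $s=\Omega((k/\eps^2)(\log d+\log s\log(\kappa s)))$ suffices for every choice of $X_1,\dots,X_d$ (see Theorem~\ref{thm:upper}).
\end{itemize}
Corollary~\ref{cor:main} combines these bounds into two sharp thresholds. For isotropic matrices the price of correlation is an additive term $k\log^2k$, so the bound of~\cite{KR} survives arbitrary correlations exactly when $\log d=\Omega(\log^2k)$. With no control on $\|\Gamma\|$, the price is a factor $\log k$ (for $d\le e^k$).

The isotropic example uses the standard expansion of stabilizer states in the Pauli basis~\cite{Got}. As in~\cite{BLLMR}, we find a bad vector by applying the second moment method to a large family of subgroups.

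For the upper bound we take the chaos formulation, the decoupling and a self-bounding step from~\cite{KMR}, and we replace the chaining. Our first tool is a matrix analogue of dissociated sets and Rudin's inequality (see~\cite[Chapter 4]{TV}). It confines a sparse vector to a few sets of columns whose size does not depend on $d$. Our second tool is Maurey's sampling argument, with one budget of relative entropy shared among all scales. Sampling was combined with relative entropy in~\cite{LSM}. Convexity is used to share costs among scales in~\cite{vH}, and an entropy argument also underlies~\cite{BIK}. Finally, we choose the chain by Euclidean projections, so that its increments can be summed by Cauchy--Schwarz.

\smallskip
\noindent\textbf{Applications.} In the following consequences, constants depend on the subgaussian norm.
\begin{enumerate}
\item[\textbf{(1)}] \textbf{Source Separation.} Let $\Phi$ have $b$ rows of independent standardized subgaussian entries, and let $X_1,\dots,X_a$ be orthonormal in the trace inner product. By Remark~\ref{rem:explicit}, the matrix $[X_1\Phi^\top|\cdots|X_a\Phi^\top]$ has $(k,\eps)$-RIP with high probability if every $X_i$ has stable rank $\Omega((k/\eps^2)(\log(ab)+\log^2(k/\eps)))$. This gives a valid form of the step in~\cite[Appendix A]{KR}. By Theorem~\ref{thm:iso}, the term $\log^2k$ cannot be dropped in general.
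\item[\textbf{(2)}] \textbf{Subsampled Convolutions.} Convolve a signal on any finite group of order $d$ with $\xi$, and keep any fixed set of $n$ outputs. After normalization this matrix is isotropic and all its stable ranks equal $n$. Hence $n=\Omega((k/\eps^2)(\log d+\log^2(k/\eps)))$ suffices, which improves the circulant bounds of~\cite{KMR,HPX}.
\end{enumerate}

\section{Preliminaries}
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ip AB=\operatorname{tr}(A^\top B)$. For a random variable $Y$, put $\|Y\|_{L_m}=(\E|Y|^m)^{1/m}$ and $\|Y\|_{\psi_2}=\sup_{m\ge1}m^{-1/2}\|Y\|_{L_m}$. The letters $C,c$ denote positive absolute constants that can differ between occurrences. The symbol $o(1)$ refers to $k\to\infty$, uniformly in all other parameters.

\smallskip
\noindent\textbf{Restricted Isometry.} We first fix the model and the threshold to be computed.
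\begin{definition}[Correlated Model]
Let $X_1,\dots,X_d\in\R^{n\times p}$ satisfy $\|X_j\|_F=1$. Let $\xi\in\R^p$ have independent entries with mean $0$, variance $1$ and $\psi_2$-norm at most $K$. The associated \emph{model} is $M=[X_1\xi|\cdots|X_d\xi]$. Its \emph{stable rank} is $\min_j\sr(X_j)$, and its \emph{Gram matrix} is $\Gamma=(\ip{X_i}{X_j})_{i,j}=\E[M^\top M]$. The model is \emph{Gaussian} if $\xi\sim N(0,I_p)$.
\end{definition}
We write $X(z)=\sum_jz_jX_j$, so that $Mz=X(z)\xi$ and $\E\|Mz\|^2=\|X(z)\|_F^2=z^\top\Gamma z$. Note that $1\le\|\Gamma\|\le d$. If every column of a Gaussian model has law $N(0,I_n/n)$, then the stable rank is $n$.
\begin{definition}[Threshold]
A model is \emph{$(k,\eps,\kappa)$-admissible} if $\|\Gamma\|\le\kappa$ and $|u^\top\Gamma u-1|\le\eps/2$ for all $u\in\Sigma_k$. Let $s^*(k,d,\eps,\kappa)$ be the infimum of those $s$ for which every admissible Gaussian model with $d$ columns and stable rank at least $s$ has $(k,\eps)$-RIP with probability at least $1/2$.
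\end{definition}
For $\kappa=1$, the admissible models are exactly the isotropic ones.

\smallskip
\noindent\textbf{Relative Entropy.} For probability measures $\nu,\pi$ and an event $E$, the data processing inequality gives
\begin{equation}\label{eq:change}
\nu(E)\log\frac1{\pi(E)}\le\KL(\nu\|\pi)+\log2.
\end{equation}
On a finite set $\Omega$, let $F(\nu)=\KL(\nu\|\mathrm{uniform})$, so that $0\le F\le\log|\Omega|$. If $\pi$ minimizes $F$ on a closed convex set $\mathcal C$ of probability vectors, then~\cite[Theorem 11.6.1]{CoT}
\begin{equation}\label{eq:pyth}
\KL(\nu\|\pi)\le F(\nu)-F(\pi)\qquad\text{for all }\nu\in\mathcal C.
\end{equation}

\noindent\textbf{Gaussian Inequalities.} Let $g$ be a standard Gaussian vector and let $\zeta>0$. Each of the following events has probability at most $e^{-\zeta^2/2}$~\cite{Led}:
\begin{itemize}
\item a given $\lambda$-Lipschitz function of $g$ exceeds its mean by more than $\lambda\zeta$ (concentration);
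\item $g$ is farther than $\zeta$ from a given closed set of measure at least $1/2$ (isoperimetry).
\end{itemize}
Let $y,y'$ be jointly Gaussian standard vectors with $\E[yy'^\top]=\rho I$. If $E=-E$ has Gaussian measure $\alpha$, then hypercontractivity~\cite[Section 11.1]{OD} gives
\begin{equation}\label{eq:hyper}
\Pr[y\in E,\ y'\in E]\le\alpha^{2/(1+|\rho|)}\le\alpha^{2-2|\rho|}.
\end{equation}

\section{Failure of Restricted Isometry with Correlated Columns}
Throughout this section $k$ is sufficiently large, $d\ge k^2$ and $0<\eps\le1/2$. We begin with the familiar obstruction for independent columns, which accounts for the term $k\log d$.

\begin{lemma}\label{lem:iid}
If $M$ has independent $N(0,1/n)$ entries and $n<(k-1)\log d/(72\eps^2)$, then $M$ fails $(k,\eps)$-RIP with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $m_j$ be the columns of $M$. The variables $\sqrt n\ip{m_1}{m_j}/\|m_1\|$, $j\ge2$, are independent and standard normal. The expected number of them above $\sqrt{(\log d)/2}$ is at least $cd^{3/4}/\sqrt{\log d}$. As $k\le\sqrt d$, at least $k-1$ of them are that large with probability $1-o(1)$. On the other hand, RIP gives $\|m_1\|\ge1/2$. By polarization it also gives $|\ip{m_1}{Mv}|\le3\eps$ for every $v\in\Sigma_{k-1}$ with $v_1=0$. Together these force $3\eps\ge\frac12\sqrt{(k-1)\log d/(2n)}$.
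\end{proof}

\noindent\textbf{The Isotropic Case.} Put $q=\lfloor\log_2k\rfloor$ and $N=2^q$.

\begin{theorem}\label{thm:iso}
For every integer $t\ge1$ there is an isotropic Gaussian model $M$ with $n=Nt$ rows and $d$ columns, each of law $N(0,I_n/n)$, with the following properties.
\begin{enumerate}
\item[(a)] If $t\le cq^2/\eps^2$, then with probability $1-o(1)$,
\[ \min_{u\in\Sigma_k}\|Mu\|<1-\eps\qquad\text{and}\qquad\max_{u\in\Sigma_k}\|Mu\|>1+\eps. \]
\item[(b)] Let $t\le q^2$ and $\delta=\exp(-cq^2/t)$. With probability $1-o(1)$ there are $u\in\Sigma_k$ and $z\in\R^d$ with
\[ \|Mu\|\le\delta,\qquad Mz=Mu,\qquad\|z\|_1\le2\delta\sqrt t\,\|u\|_1, \]
and every matrix $X$ with $n$ columns satisfies $\|XMu\|\le4\delta\sqrt t\,\max_{v\in\Sigma_k}\|XMv\|$.
\end{enumerate}
\end{theorem}

If $n\le c'k\log^2k/\log\log k$ for a small constant $c'$, then $\delta\sqrt t=o(1)$. Basis pursuit then does not return $u$ from the data $Mu$, and no matrix $XM$ has $(k,1/2)$-RIP. If $n=O(k\log k)$, the order that suffices in~\cite{KR} when $d=k^2$, then $\delta=k^{-\Omega(1)}$.

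The proof uses many nearly orthogonal vectors. Index $\R^N$ by $\mathbb F_2^q$. To a quadratic form $f(x)=\sum_{i<j}\beta_{ij}x_ix_j$ over $\mathbb F_2$, with $\beta$ strictly upper triangular, associate the unit vector $v_f(x)=N^{-1/2}(-1)^{f(x)}$. With $B_f=\beta+\beta^\top$ we have
\begin{equation}\label{eq:polar}
f(x+a)+f(x)=f(a)+(B_fa)\cdot x.
\end{equation}

\begin{lemma}\label{lem:hit}
Let $G$ be an $N\times t$ standard Gaussian matrix. Let $E=-E\subseteq\R^t$ have Gaussian measure $\alpha\ge e^{-q^2/10}$. Then with probability $1-o(1)$, some quadratic form $f$ satisfies $G^\top v_f\in E$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:polar} to $h=f+f'$. This gives
\[ \ip{v_f}{v_{f'}}^2=\frac1N\sum_{a:\,B_ha=0}(-1)^{h(a)}\le2^{-\operatorname{rank}B_h}. \]
At most $2^{q^2/4}$ matrices in $\mathbb F_2^{q\times q}$ have rank at most $q/8$. A greedy choice therefore yields a family $\mathcal F$ of at least $2^{q(q-1)/2-q^2/4}\ge e^{q^2/8}$ forms such that $|\ip{v_f}{v_{f'}}|\le\rho:=2^{-q/16}$ for distinct $f,f'\in\mathcal F$.

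Let $Z$ count the forms $f\in\mathcal F$ with $G^\top v_f\in E$. Then $\E Z=\alpha|\mathcal F|\ge e^{q^2/40}$. By Chebyshev's inequality and~\eqref{eq:hyper},
\[ \Pr[Z=0]\le\frac1{\E Z}+\alpha^{-2\rho}-1\le e^{-q^2/40}+e^{\rho q^2/5}-1=o(1).\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
For $a,b\in\mathbb F_2^q$, define a signed permutation matrix by $W_{a,b}e_x=(-1)^{b\cdot x}e_{x+a}$. The matrices $W_{a,b}/\sqrt N$ form an orthonormal basis of $\R^{N\times N}$. Let the first $N^2$ columns of $M$ be the matrices $W_{a,b}G/\sqrt n$, viewed as vectors in $\R^n$. Let the remaining columns be independent $N(0,I_n/n)$ vectors. This model is isotropic and its columns have the stated law. All coefficient vectors below are supported on the first $N^2$ coordinates.

The map $\mathcal W(z)=N^{-1/2}\sum_{a,b}z_{a,b}W_{a,b}$ is an isometry onto $\R^{N\times N}$, and $Mz=\mathcal W(z)G/\sqrt t$. By~\eqref{eq:polar},
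\[ v_fv_f^\top=\frac1N\sum_a(-1)^{f(a)}W_{a,B_fa}=\mathcal W(u_f), \]
where $u_f$ has $N$ nonzero entries, each equal to $\pm N^{-1/2}$. Thus
\begin{equation}\label{eq:uf}
u_f\in\Sigma_k,\qquad\|u_f\|_1=\sqrt N,\qquad\|Mu_f\|=\|G^\top v_f\|/\sqrt t.
\end{equation}

A $\chi^2_t$ variable lies on each side of $t$ with probability at least an absolute constant. Hence both sets $\{\|y\|<\lambda\sqrt t\}$ and $\{\|y\|>\lambda\sqrt t\}$ have measure at least this constant under $N(0,\lambda^2I_t)$. By~\eqref{eq:change}, their standard Gaussian measures are at least $e^{-C(1+D_\lambda)}$, where
\[ D_\lambda=\KL\big(N(0,\lambda^2I_t)\,\|\,N(0,I_t)\big)=\tfrac t2(\lambda^2-1-2\log\lambda). \]
We have $D_{1\pm\eps}\le3\eps^2t$ and $D_\delta\le t\log(1/\delta)=cq^2$. So Lemma~\ref{lem:hit} applies to these sets when $c$ is small. With~\eqref{eq:uf}, this proves~(a). In~(b), it gives a form $f$ with $\|G^\top v_f\|<\delta\sqrt t$, and we take $u=u_f$.

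It remains to construct $z$. Since $t\le q^2$, the least singular value of $G$ exceeds $\sqrt N/2$ with probability $1-o(1)$~\cite[Corollary 5.35]{Ver}. Let $w$ be the orthogonal projection of $v_f$ onto the column space of $G$. Then $G^\top w=G^\top v_f$ and $\|w\|\le2\delta\sqrt{t/N}$. Define $z$ by $\mathcal W(z)=v_fw^\top$. We get $Mz=Mu$, $\|z\|=\|w\|$, and $\|z\|_1\le N\|z\|\le2\delta\sqrt t\,\|u\|_1$.

Finally, split $z$ into blocks of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|z\|+\|z\|_1/\sqrt k\le4\delta\sqrt t$. Since $XMu=XMz$, the last claim follows from the triangle inequality.
\end{proof}

\begin{remark}
Gaussian entries are not essential. Replace each entry of $G$ by a normalized sum of many independent random signs. This changes neither $\Gamma$ nor the stable rank. The events used in the proof are open sets of matrices $G$, so the conclusions persist by the central limit theorem.
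\end{remark}

\noindent\textbf{The Nearly Isotropic Case.} We next allow $\Gamma$ to have large eigenvalues. They are almost invisible on sparse vectors, yet they raise the threshold.

\begin{theorem}\label{thm:kappa}
Let $k\le\kappa\le d/k$ and $\eps\ge1/k$. There is a $(k,\eps,\kappa)$-admissible Gaussian model with $n\ge c\,\eps^{-1}k\log k\log\kappa$ rows and $d$ columns, each of law $N(0,I_n/n)$, that fails $(k,\eps)$-RIP with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Put
\[ \tau=\lfloor\log_2\kappa\rfloor,\qquad n_0=k\tau,\qquad d_0=k2^\tau\le d,\qquad n=\Big\lfloor\frac{n_0\log k}{8\eps}\Big\rfloor. \]
Fix a sign matrix $\Psi\in\{\pm1\}^{n_0\times d_0}$ such that $\|\Psi\|^2\le C_1d_0$, and $\|\Psi u\|^2\le C_1n_0$ for all $k$-sparse unit vectors $u$. Here $C_1\ge1$ is an absolute constant. A random sign matrix has these properties with positive probability, by~\cite[Theorem 5.39]{Ver} and a union bound over at most $(e2^\tau)^k$ supports.

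Let $g\sim N(0,I_{n_0})$. Take the upper left $n_0\times d_0$ block of $\sqrt nM$ to be $\operatorname{diag}(g)\Psi$. Fill all other entries with independent standard normal variables. Then $\Gamma-I$ equals $(\Psi^\top\Psi-n_0I)/n$, padded with zeros. For large $k$ we have $C_1n_0/n\le\eps/2$ and $1+C_1d_0/n\le\kappa$, so the model is admissible.

Split the first $n_0$ rows into $\tau$ groups of size $k$. From each group select the row $l$ with the largest $g_l^2$. In a given group this maximum is at least $\log k$ with probability $1-o(1)$. By Markov's inequality, this happens in at least half of the groups with probability $1-o(1)$.

By the pigeonhole principle, some $k$ columns of $\Psi$ agree on all $\tau$ selected rows. Let $u$ be the indicator vector of these columns, divided by $\sqrt k$. Then $(\Psi u)_l^2=k$ on every selected row. So the first $n_0$ rows contribute at least $\frac12k\tau\log k\ge4\eps n$ to $n\|Mu\|^2$.

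The vector $u$ depends only on $g$, so the other rows contribute a $\chi^2_{n-n_0}$ variable. By Chebyshev's inequality it is at least $(1-\eps)n$, except with probability at most $8/(\eps^2n)=o(1)$. Hence $\|Mu\|^2\ge1+3\eps>(1+\eps)^2$.
\end{proof}

\section{Restricted Isometry under Arbitrary Correlations}\label{sec:upper}
We now show that no pattern of correlations is worse than the ones above. The proofs of Lemmas~\ref{lem:tree} and~\ref{lem:compare} are in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $2\le k\le\min\{d,s\}$. Let $M$ be a model of stable rank at least $s$ such that $\|\Gamma\|\le\kappa$ and $u^\top\Gamma u\le2$ for all $u\in\Sigma_k$. Put
\[ H_x=k\big(\log d+\log s\,\log(\kappa s)+x\big). \]
For every $x\ge1$, with probability at least $1-e^{-x}$,
\[ \sup_{u\in\Sigma_k}\big|\|Mu\|^2-u^\top\Gamma u\big|\le CK^2\Big(\sqrt{\frac{H_x}s}+\frac{H_x}s\Big). \]
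In particular, if $\eps\in(0,1)$, the model is $(k,\eps,\kappa)$-admissible and $s\ge CK^4H_0/\eps^2$, then $M$ has $(k,\eps)$-RIP with probability at least $1-\exp(-c\eps^2s/(K^4k))$.
\end{theorem}

For the proof we multiply every $X_j$ by $\sqrt s$. After this rescaling,
\begin{equation}\label{eq:norm}
\|X_j\|\le1,\qquad\|X_j\|_F^2=s,\qquad\|X(z)\|_F^2\le\kappa s\|z\|^2,\qquad\|X(u)\|_F^2\le2s
\end{equation}
for all $z\in\R^d$ and $u\in\Sigma_k$.

\smallskip
\noindent\textbf{Dissociated Sets of Columns.} For $J\subseteq[d]$, consider the singular vectors of the matrices $X_j$, $j\in J$, whose singular values exceed $k^{-1/2}$. Let $P_J$ be the orthogonal projection onto the span of the left ones, and $Q_J$ the orthogonal projection onto the span of the right ones. Define
\[ \cl(J)=J\cup\{i\in[d]:\|P_JX_iQ_J\|>k^{-1/2}\}. \]
A set is \emph{dissociated} if it can be listed as $j_1,\dots,j_m$ so that $j_l\notin\cl(\{j_1,\dots,j_{l-1}\})$ for every $l$.

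\begin{lemma}\label{lem:diss}
Let $|J|\le k$. Then $|\cl(J)|\le D:=\lfloor2\kappa s^8\rfloor$. If $J$ is dissociated, then $\|X(z)\|\le5\|z\|$ for every $z$ supported on $J$.
\end{lemma}
\begin{proof}
Each $X_j$ has at most $ks$ singular values above $k^{-1/2}$, so $P_J$ and $Q_J$ have rank at most $k^2s$. By~\eqref{eq:norm} and duality, $\sum_i\ip{X_i}{A}^2\le\kappa s\|A\|_F^2$ for every matrix $A$. Sum this over $A=vw^\top$, where $v$ and $w$ run through orthonormal bases of the ranges of $P_J$ and $Q_J$. This gives $\sum_i\|P_JX_iQ_J\|_F^2\le\kappa k^4s^3$. Hence $|\cl(J)|\le k+\kappa k^5s^3\le2\kappa s^8$.

Now let $J=\{j_1,\dots,j_m\}$ be dissociated and let $v,w$ be unit vectors. Put $v_l=P_{\{j_1,\dots,j_l\}}v$ and $w_l=Q_{\{j_1,\dots,j_l\}}w$, with $v_0=0$ and $w_0=0$. Replacing $(v,w)$ by $(v_l,w_l)$ changes $\ip v{X_{j_l}w}$ by at most $2k^{-1/2}$. Dissociation gives $|\ip{v_{l-1}}{X_{j_l}w_{l-1}}|\le k^{-1/2}$. Therefore
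\[ |\ip v{X_{j_l}w}|\le3k^{-1/2}+\|v_l-v_{l-1}\|+\|w_l-w_{l-1}\|. \]
The projections are nested, so each of the two sequences of increments is orthogonal. Thus $(\sum_l\ip v{X_{j_l}w}^2)^{1/2}\le3+1+1$, which proves the claim.
\end{proof}

Let $L$ be the least integer with $4^L\ge\sqrt k$, and put $\eta_i=4^{L-i}$ for $i\ge0$. Thus $\eta_1<\sqrt k\le\eta_0$ and $\eta_L=1$.

\begin{lemma}\label{lem:decomp}
Every $u\in\Sigma_k$ is a sum $y_1+\dots+y_L$ of vectors with disjoint supports, for which there are sets $J_1,\dots,J_L\subseteq\supp(u)$ with
\[ \supp(y_i)\subseteq\cl(J_i),\qquad\|X(y_i)\|\le5\eta_{i-1}\|y_i\|,\qquad\sum_{i=1}^L\eta_i^2|J_i|\le2k. \]
\end{lemma}
\begin{proof}
Let $S_1=\supp(u)$. For $r\ge1$, let $I_r$ be a dissociated subset of $S_r$ of largest size, and put $S_{r+1}=S_r\setminus I_r$. Maximality gives $S_r\subseteq\cl(I_r)$ and $|I_1|\ge|I_2|\ge\cdots$. Put $r_i=\eta_i^2$ and $J_i=I_{r_i}$. Let $y_1$ be the restriction of $u$ to $S_{r_1}$, and for $i\ge2$ let $y_i$ be its restriction to $S_{r_i}\setminus S_{r_{i-1}}$.

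We have $\|X(y_1)\|\le\|y_1\|_1\le\eta_0\|y_1\|$. For $i\ge2$, the support of $y_i$ is a disjoint union of fewer than $\eta_{i-1}^2$ dissociated sets. The bound on $\|X(y_i)\|$ then follows from Lemma~\ref{lem:diss} and Cauchy--Schwarz. The intervals $(r_i/16,r_i]$ are disjoint. The $i$th contains at least $r_i/2$ integers $r$, each with $|I_r|\ge|J_i|$. Since $\sum_r|I_r|\le k$, the last inequality follows.
\end{proof}

Fix such a decomposition for every $u$. Put $u^i=y_1+\dots+y_i$ for $i\le L$, and $u^i=u$ for $i>L$. Summing a geometric series gives
\begin{equation}\label{eq:tail}
\|X(u)-X(u^i)\|\le7\eta_i.
\end{equation}

\noindent\textbf{Chaining.} The next lemma describes each sparse vector with increasing accuracy. The weight $h$ of a cell is the length of its description.

\begin{lemma}\label{lem:tree}
There are successively finer countable partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\Sigma_k$, in which every cell carries a weight $h\ge0$ and a matrix $Z$, with the properties below. Here $h_i(u)$ and $Z_i(u)$ belong to the cell of $\mathcal P_i$ that contains $u$.
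\begin{enumerate}
\item[(i)] The sum of $e^{-h}$ over the cells of $\mathcal P_i$ is at most $1$.
\item[(ii)] $\|X(u)-Z_i(u)\|\le9\eta_i$ for all $u$ and $i$.
\item[(iii)] For $i\le L$, the sets $J_1,\dots,J_i$ are constant on each cell of $\mathcal P_i$. For $i>L$, all vectors in a cell are supported on a common set of size $k$.
\item[(iv)] $\sum_{i\ge1}\eta_i^2h_i(u)\le CH_0$ for all $u$.
\end{enumerate}
\end{lemma}

We also need a standard comparison, of the kind used in~\cite{KMR}. Let $g,g'$ be independent standard Gaussian vectors in $\R^p$, and put $U=\sup_{u\in\Sigma_k}|\ip{X(u)g}{X(u)g'}|$.

\begin{lemma}\label{lem:compare}
For every $m\ge1$,
\[ \Big\|\sup_{u\in\Sigma_k}\big|\|X(u)\xi\|^2-\|X(u)\|_F^2\big|\Big\|_{L_m}\le CK^2\|U\|_{L_m}. \]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We will show that
\begin{equation}\label{eq:goal}
\|U\|_{L_m}\le C\big(\sqrt{sH_m}+H_m\big)\qquad\text{for all }m\ge1.
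\end{equation}
Lemma~\ref{lem:compare} and Markov's inequality with $m=x$ then give the first claim, after undoing the rescaling. The second claim follows by taking $x=c\eps^2s/(K^4k)$.

\emph{Step 1: the chain.} Fix $u$ and put $Z_0=0$. For $i\ge0$, let $Y_i$ be the matrix of least Frobenius norm in the set
\[ \{A:\|A-Z_l(u)\|\le9\eta_l\text{ for }0\le l\le i\}. \]
Thus $Y_0=0$. Put $\Delta_i=Y_i-Y_{i-1}$ and $\bar Y_i=(Y_{i-1}+Y_i)/2$. These matrices depend only on the cell of $u$ in $\mathcal P_i$. The displayed sets are closed, convex and decreasing, and they contain $X(u)$. Hence $\|Y_i\|_F^2\ge\|Y_{i-1}\|_F^2+\|\Delta_i\|_F^2$ and $\|X(u)\|_F^2\ge\|Y_i\|_F^2+\|X(u)-Y_i\|_F^2$. It follows that
\begin{equation}\label{eq:frob}
\sum_{i\ge1}\|\Delta_i\|_F^2\le2s,\qquad\|X(u)-Y_i\|_F^2\le2s.
\end{equation}
From the diameters of these sets and from~\eqref{eq:tail},
\begin{equation}\label{eq:op}
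\|X(u)-Y_i\|\le18\eta_i,\qquad\|\Delta_i\|\le72\eta_i,\qquad\|X(u^i)-\bar Y_i\|\le52\eta_i.
\end{equation}
The sequence $\ip{(X(u)-Y_i)g}{(X(u)-Y_i)g'}$ tends to zero. Telescoping it gives
\[ \ip{X(u)g}{X(u)g'}=\Lambda_u(g,g')+\Lambda_u(g',g),\qquad\Lambda_u(g,g')=\sum_{i\ge1}\ip{\Delta_ig}{(X(u)-\bar Y_i)g'}. \]
Substituting $X(u)=X(u^i)+\sum_{i<l\le L}X(y_l)$, we obtain
\begin{equation}\label{eq:split}
\Lambda_u(g,g')=\sum_{i\ge1}\ip{\Delta_ig}{(X(u^i)-\bar Y_i)g'}+\sum_{i=1}^{L-1}\ip{Y_ig}{X(y_{i+1})g'}.
\end{equation}

\emph{Step 2: estimates on one cell.} Let $V(g)=\sup_{u\in\Sigma_k}\|X(u)g\|$. Put $w_i=\sqrt{2k\log(2LD)}$ for $i\le L$, and $w_i=18\eta_i\sqrt k$ for $i>L$. Fix $x\ge0$ and a cell of $\mathcal P_i$ of weight $h$, and put $\zeta_i=\sqrt{2(h+i+x)}$. We claim that each of the following statements fails with probability at most $e^{-h-i-x}$:
\begin{align}
\|\Delta_ig\|&\le\|\Delta_i\|_F+72\eta_i\zeta_i,\label{eq:e1}\\
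\|Y_ig\|&\le V(g)+\sqrt{2s}+18\eta_i\zeta_i,\label{eq:e2}\\
\ip{\Delta_ig}{(X(u^i)-\bar Y_i)g'}&\le\|\Delta_ig\|\,(w_i+52\eta_i\zeta_i)\quad\text{for all $u$ in the cell},\label{eq:e3}\\
\ip{Y_ig}{X(z)g'}&\le\|Y_ig\|\big(\sqrt{2\log(4d)}\,\|z\|_1+\zeta_i\|X(z)\|\big)\quad\text{for all }z\in\R^d.\label{eq:e4}
\end{align}
Fix one vector $u_0$ in the cell. Concentration applied to $\|\Delta_ig\|$ and to $\|(X(u_0)-Y_i)g\|$, together with~\eqref{eq:frob} and~\eqref{eq:op}, gives~\eqref{eq:e1} and~\eqref{eq:e2}.

For~\eqref{eq:e3}, condition on $g$. We may assume that $\Delta_ig\ne0$, and we put $v=\Delta_ig/\|\Delta_ig\|$. The supremum over the cell of $\ip v{(X(u^i)-\bar Y_i)g'}$ is a $52\eta_i$-Lipschitz function of $g'$. So it suffices to show that its mean is at most $w_i$. This mean does not change if $\bar Y_i$ is replaced by another fixed matrix.

If $i\le L$, replace $\bar Y_i$ by $0$. Each $u^i$ has $\ell_1$-norm at most $\sqrt k$ and is supported on the fixed set $\cl(J_1)\cup\dots\cup\cl(J_i)$, which has at most $LD$ elements. Each variable $\ip v{X_jg'}$ has variance at most $1$. The usual bound for a maximum of Gaussian variables now gives $w_i$. If $i>L$, replace $\bar Y_i$ by $X(u_0)$. The vectors $X(u-u_0)^\top v$ have norm at most $18\eta_i$ and lie in a subspace of dimension at most $k$. This again gives $w_i$.

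For~\eqref{eq:e4}, condition on $g$ and likewise put $v=Y_ig/\|Y_ig\|$. The set
\[ \{a\in\R^p:|\ip v{X_ja}|\le\sqrt{2\log(4d)}\text{ for all }j\} \]
has Gaussian measure at least $1/2$. By isoperimetry, except with the stated probability, $g'=a+a'$ with $a$ in this set and $\|a'\|\le\zeta_i$. This implies~\eqref{eq:e4}.

\emph{Step 3: summation.} By Lemma~\ref{lem:tree}(i), with probability at least $1-3e^{-x}$ all four estimates hold on all cells of all partitions. For every $u$, Lemma~\ref{lem:tree}(iv) gives $\sum_i\eta_i^2\zeta_i^2\le CH_x$. Since $L\le C\log s$, we also have $\sum_iw_i^2\le CH_0$.

By \eqref{eq:frob}, \eqref{eq:e1}, \eqref{eq:e3} and Cauchy--Schwarz, the first sum in~\eqref{eq:split} is at most $C(\sqrt s+\sqrt{H_x})\sqrt{H_x}$. By \eqref{eq:e2}, \eqref{eq:e4} and Lemma~\ref{lem:decomp}, the second sum is at most
\[ C\big(V(g)+\sqrt s+\sqrt{H_x}\big)\Big(\sqrt{2\log(4d)}\,\|u\|_1+5\sum_{i<L}\eta_i\zeta_i\|y_{i+1}\|\Big). \]
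The last factor is at most $C\sqrt{H_x}$, because $\|u\|_1\le\sqrt k$ and $\sum_i\|y_i\|^2=1$. Apply these bounds to the four pairs $(g,\pm g')$ and $(g',\pm g)$. We find that with probability at least $1-12e^{-x}$,
\begin{equation}\label{eq:self}
U\le C\sqrt{H_x}\,\big(V(g)+V(g')+\sqrt s+\sqrt{H_x}\big).
\end{equation}
Let $\chi$ be the least $x\ge0$ for which~\eqref{eq:self} holds. Then $\Pr[\chi>x]\le12e^{-x}$, so $\|H_\chi\|_{L_m}\le CH_m$. Lemma~\ref{lem:compare} with $\xi=g$ gives $\|V(g)^2\|_{L_m}\le2s+C\|U\|_{L_m}$. Take $L_m$-norms in~\eqref{eq:self} at $x=\chi$ and use Cauchy--Schwarz. This yields
\[ \|U\|_{L_m}\le C\sqrt{H_m}\,\big(\|U\|_{L_m}^{1/2}+\sqrt s+\sqrt{H_m}\big). \]
As $\|U\|_{L_m}$ is finite, \eqref{eq:goal} follows.
\end{proof}

\begin{remark}\label{rem:explicit}
Let $\kappa=1$ and $s=A\eps^{-2}k(\log d+\log^2(k/\eps))$ with $A\ge3$. Then $\log^2s\le C(\log^2A+\log d+\log^2(k/\eps))$. So the condition $s\ge CK^4H_0/\eps^2$ holds when $A$ is large in terms of $K$. For such $A$, every isotropic model of stable rank at least $s$ has $(k,\eps)$-RIP with probability at least $1-1/d$.
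\end{remark}

\subsection{The Sharp Thresholds}
\begin{corollary}\label{cor:main}
Let $k$ be sufficiently large, $d\ge k^2$ and $1/k\le\eps\le1/2$. Then
\[ \frac{ck}{\eps^2}\big(\log d+\log^2k\big)\le s^*(k,d,\eps,1)\le\frac{Ck}{\eps^2}\big(\log d+\log^2k\big). \]
If also $d\le e^k$ and $1\le\kappa\le d$, then
\[ \frac{ck}{\eps}\big(\log d+\log k\log(\kappa k)\big)\le s^*(k,d,\eps,\kappa)\le\frac{Ck}{\eps^2}\big(\log d+\log k\log(\kappa k)\big). \]
\end{corollary}
\begin{proof}
The first lower bound follows from Lemma~\ref{lem:iid} and from Theorem~\ref{thm:iso}(a) with $t=\lfloor cq^2/\eps^2\rfloor$. It implies the second lower bound when $\kappa\le k$. When $\kappa>k$, use in addition Theorem~\ref{thm:kappa} with $\kappa'=\min\{\kappa,d/k\}$, noting that $\log(\kappa k)\le4\log\kappa'$.

The first upper bound is Remark~\ref{rem:explicit}. For the second, put $s=A\eps^{-2}k(\log d+\log k\log(\kappa k))$. Since $d\le e^k$ and $\eps\ge1/k$, we have $\log s\le\log A+C\log k$. Hence Theorem~\ref{thm:upper} applies when $A$ is a large absolute constant.
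\end{proof}

We have not determined the power of $\eps$ in the term that involves $\kappa$. We also do not know whether the factor $\log\log k$ in our obstruction to exact recovery can be removed.

\appendix
\section{Deferred Proofs from Section~\ref{sec:upper}}\label{app:upper}
We first bound the covering numbers of a relative entropy ball.

\begin{lemma}\label{lem:cover}
Let $\Omega$ be finite, and let the matrices $A_\omega$, $\omega\in\Omega$, satisfy $\|A_\omega\|\le1$ and $\|A_\omega\|_F^2\le\sigma$, where $\sigma\ge2$. Put $|\nu|=\|\sum_\omega\nu(\omega)A_\omega\|$ for $\nu\in\R^\Omega$. Let $0<\delta\le1$ and $m=\lceil C\delta^{-2}\log\sigma\rceil$. For every probability vector $\pi$ and every $b\ge0$, the probability vectors $\nu$ with $m\KL(\nu\|\pi)\le b$ have a $\delta$-net in $|\cdot|$ of size at most $4e^{2b}$.
\end{lemma}
\begin{proof}
Let $r=2+\log\sigma$, so that every $A_\omega$ has Schatten $r$-norm at most $e$. This norm dominates the spectral norm and has Rademacher type $2$ with constant at most $\sqrt r$~\cite{BCL}. Let $\hat\nu$ be the empirical measure of $m$ independent samples from $\nu$. Symmetrization gives $\E|\hat\nu-\nu|\le2e\sqrt{r/m}\le\delta/4$.

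The set $E_\nu\subseteq\Omega^m$ of samples with $|\hat\nu-\nu|\le\delta/2$ therefore has $\nu^{\otimes m}(E_\nu)\ge1/2$. If $m\KL(\nu\|\pi)\le b$, then~\eqref{eq:change} gives $\pi^{\otimes m}(E_\nu)\ge e^{-2b}/4$. The sets $E_\nu$ and $E_{\nu'}$ are disjoint when $|\nu-\nu'|>\delta$. So a maximal family with pairwise distances greater than $\delta$ has at most $4e^{2b}$ members, and it is the required net.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
We assign to each $u\in\Sigma_k$ an infinite sequence of letters. A cell of $\mathcal P_i$ consists of the vectors that share their first $i$ letters. The $i$th letter has a cost $\lambda_i\ge0$, and $h_i=\lambda_1+\dots+\lambda_i$. We will ensure that, given the earlier letters, the sum of $e^{-\lambda_i}$ over all possible $i$th letters is at most $1$. This implies~(i).

\emph{Encoding $u$ as a probability vector.} Let $\Omega=[L]\times[D]\times\{+,-\}$. Let $j(l,a)$ be the $a$th smallest element of $\cl(J_l)$. If there is no such element, read both the matrix $X_{j(l,a)}$ and the coordinate $y_l(j(l,a))$ as zero. Define a probability vector on $\Omega$ by
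\[ \mu(l,a,\pm)=\frac{\max\{\pm y_l(j(l,a)),0\}}{\sqrt k}+\frac{1-\|u\|_1/\sqrt k}{|\Omega|}. \]
For $i\le L$ and $\nu\in\R^\Omega$, put
\[ T_i\nu=\sqrt k\sum_{l\le i}\sum_{a\le D}\big(\nu(l,a,+)-\nu(l,a,-)\big)X_{j(l,a)},\qquad|\nu|_i=\max_{l\le i}\|T_l\nu\|. \]
Then $T_i\mu=X(u^i)$. The seminorms $|\cdot|_i$ increase with $i$, and both $T_i$ and $|\cdot|_i$ depend only on $J_1,\dots,J_i$.

The number $|\nu|_i$ is the spectral norm of the block diagonal matrix with blocks $T_1\nu,\dots,T_i\nu$. So Lemma~\ref{lem:cover} applies to $k^{-1/2}|\cdot|_i$ with $\sigma=Ls$ and $\delta=\eta_i/\sqrt k$. It provides $\eta_i$-nets for $|\cdot|_i$, with a parameter $m_i\le Ck\eta_i^{-2}\log s$. We fix one such net in advance for every choice of $i$, $J_1,\dots,J_i$, $\pi$ and $b$.

\emph{The first $L$ letters.} We construct decreasing closed convex sets $\mathcal C_i$ that contain $\mu$, with $\mathcal C_i$ determined by the first $i$ letters. Let $\mathcal C_0$ be the set of all probability vectors on $\Omega$, and let $\pi_i$ denote the unique minimizer of $F$ on $\mathcal C_i$. Given $\mathcal C_{i-1}$, put
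\[ \nu_i=\operatorname{argmin}\{F(\nu):\nu\in\mathcal C_{i-1},\ |\nu-\mu|_i\le\eta_i\},\qquad b_i=\lceil m_i\KL(\nu_i\|\pi_{i-1})\rceil. \]
The number $b_i$ is finite by~\eqref{eq:pyth}. In the net for $\pi_{i-1}$ and $b_i$, choose $\theta_i$ with $|\nu_i-\theta_i|_i\le\eta_i$. The $i$th letter is $(J_i,b_i,\theta_i)$, and we set
\[ \lambda_i=|J_i|\log d+3b_i+3,\qquad\mathcal C_i=\{\nu\in\mathcal C_{i-1}:|\nu-\theta_i|_i\le2\eta_i\},\qquad Z_i=T_i\theta_i. \]
Then $\mu\in\mathcal C_i$, so $\|X(u^i)-Z_i\|\le2\eta_i$. With~\eqref{eq:tail}, this gives~(ii). The sum of $e^{-\lambda_i}$ over the possible letters is at most
\[ \Big(1+\frac1d\Big)^d\sum_{b\ge0}4e^{2b}e^{-3b-3}\le\frac{4e^{-2}}{1-e^{-1}}<1. \]

We now bound the total cost. If $i<L$, then $\pi_{i+1}$ and $\mu$ both lie in $\mathcal C_{i+1}\subseteq\mathcal C_{i-1}$. Hence
\[ |\pi_{i+1}-\mu|_i\le|\pi_{i+1}-\mu|_{i+1}\le4\eta_{i+1}=\eta_i. \]
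So $\pi_{i+1}$ is a candidate in the definition of $\nu_i$, and $F(\nu_i)\le F(\pi_{i+1})$. The same inequality holds for $i=L$ if we put $\pi_{L+1}=\mu$. By~\eqref{eq:pyth},
\[ \sum_{i=1}^L\KL(\nu_i\|\pi_{i-1})\le\sum_{i=1}^L\big(F(\pi_{i+1})-F(\pi_{i-1})\big)\le2\log|\Omega|\le C\log(\kappa s). \]
Together with the bound on $m_i$ and Lemma~\ref{lem:decomp}, this gives
\[ \sum_{i=1}^L\eta_i^2\lambda_i\le2k\log d+Ck\log s\,\log(\kappa s)+Ck\le CH_0. \]

\emph{The remaining letters.} Letter $L+1$ records a set $S\supseteq\supp(u)$ of size $k$, at cost $k\log d$. This completes~(iii). For each $i>L$, the set
\[ \{X(z):\supp(z)\subseteq S,\ \|X(z)-Z_{i-1}\|\le9\eta_{i-1}\} \]
contains $X(u)$. It has diameter at most $72\eta_i$ and lies in a space of dimension at most $k$. By comparing volumes, it has a $9\eta_i$-net of size at most $17^k\le e^{3k}$, which we fix in advance. Letter $i$ records a point $Z_i$ of this net within $9\eta_i$ of $X(u)$, at a further cost $3k$. This gives~(ii) for $i>L$, and $\sum_{i>L}\eta_i^2\lambda_i\le Ck\log d$.

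Finally, $\sum_i\eta_i^2h_i=\frac{16}{15}\sum_i\eta_i^2\lambda_i\le CH_0$, which is~(iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Define a seminorm on $p\times p$ matrices by $\mathsf N(A)=\sup_{u\in\Sigma_k}|\ip A{X(u)^\top X(u)}|$. We must compare $\mathsf N(\xi\xi^\top-I)$ with $U=\mathsf N(gg'^\top)$.

We use the following consequence of~\cite[Lemmas 4.6 and 6.3]{LT}. Let the variables $\alpha_i$ be independent and centered, and let the variables $\beta_i$ be independent and symmetric. Suppose that $\Pr[|\alpha_i|>t]\le C_0\Pr[|\beta_i|>t]$ for all $t>0$, where $C_0\ge1$. Then for all fixed matrices $A_i$,
\[ \Big\|\mathsf N\Big(\sum_i\alpha_iA_i\Big)\Big\|_{L_m}\le2C_0\Big\|\mathsf N\Big(\sum_i\beta_iA_i\Big)\Big\|_{L_m}. \]

By decoupling~\cite[Theorem 2.4]{KMR}, the off-diagonal part of $\xi\xi^\top$ contributes at most $4\|\mathsf N(\xi\xi'^\top)\|_{L_m}$, where $\xi'$ is an independent copy of $\xi$. Apply the comparison conditionally, first with $(\alpha_i,\beta_i)=(\xi_i,CKg_i)$ and then with $(\xi_i',CKg_i')$. This bounds the off-diagonal part by $CK^2\|U\|_{L_m}$.

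For the diagonal part, take $\alpha_i=\xi_i^2-1$ and $\beta_i=CK^2g_ig_i'$. The tail condition holds because $\Pr[|\alpha_i|>t]\le Ce^{-ct/K^2}$ and $\Pr[|g_ig_i'|>t]\ge ce^{-2t}$. The matrix $\operatorname{diag}(g_ig_i')$ is the conditional expectation of $gg'^\top$ given all the products $g_ig_i'$. By Jensen's inequality, the diagonal part also contributes at most $CK^2\|U\|_{L_m}$.
\end{proof}

\end{document}
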